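\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\title[Bures--Wasserstein distances with a variable exponent]{Bures--Wasserstein distances with a variable exponent\\[0.5ex]
(with application to barycenters)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
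For positive semidefinite matrices, put
$D_f(A,B)^2=\tr f(A)+\tr f(B)-2\tr f(|A^{1/2}B^{1/2}|)$.
Sra, and independently Vuong and Osaka, showed that $D_f$ is a metric when $f(x)=x^p$ with $1\le p\le2$. We show that the number $p$ can be replaced by any operator monotone function $p:(0,\infty)\to[1,2]$, with $f$ determined by $1+xf''/f'=p(xf')$. The result holds in all semifinite von Neumann algebras. Conversely, a continuous $f$ that gives a metric on $2\times2$ matrices solves this equation for some $p$ with values in $[1,2]$ and with $vp(v)$ convex. The sufficient condition is exactly operator convexity of $vp(v)$. As an application, $f(x)=(1+x^a)^{b/a}-1$ gives a metric if and only if $1\le a\le b\le2$. We also obtain a variance inequality with a remainder, and a convergent iteration for barycenters.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Write $\pp_n$ for the set of positive semidefinite complex matrices of order $n$. Let $f:[0,\infty)\to\mathbb R$ be continuous, with $f(0)=0$. To $A,B\in\pp_n$ we attach the \emph{affinity}
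\begin{equation}\label{eq:affinity}
 \Phi_f(A,B):=\tr f\bigl(|A^{1/2}B^{1/2}|\bigr)
\end{equation}
and the quantity
\begin{equation}\label{eq:distance}
 D_f(A,B)^2:=\tr f(A)+\tr f(B)-2\Phi_f(A,B).
\end{equation}
We ask for which $f$ this is the square of a metric. The choices $f(x)=x$ and $f(x)=x^2$ give the Bures--Wasserstein distance \cite{Bures} and the Hilbert--Schmidt distance.

Sra \cite[Theorem~1.1]{Sra} proved that $f(x)=x^p$ gives a metric for all $1\le p\le2$, answering a question of Kom\'alovics and Moln\'ar \cite{KM}. Vuong and Osaka \cite[Theorem~1.3]{VO} proved this independently, for semifinite von Neumann algebras, and showed that every other $p>0$ fails in the noncommutative case. Both papers use the homogeneity of $x^p$ to show that $[\Phi_f(A_i,A_j)]_{i,j=1}^3\succeq0$, as conjectured by Lin and van den Driessche \cite{LvD}. By Minkowski's inequality, their theorem also covers positive mixtures of these powers.

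For scalars, \eqref{eq:distance} is the Jensen difference of $g(s)=f(e^s)$. Chen, Chen and Rao \cite{CCR} showed for smooth $g$ that its square root is a metric precisely when $g''$ is log-convex. The additive matrix Jensen difference, which has $(A+B)/2$ in place of $|A^{1/2}B^{1/2}|$, is a different functional; see \cite{Zhang} for its metric property.

Our result lets the exponent vary with the scale. Say that $f$ has \emph{exponent} $p:(0,\infty)\to[1,2]$ if $f\in C^2(0,\infty)$, $f'>0$, and
\begin{equation}\label{eq:exponent}
 1+\frac{xf''(x)}{f'(x)}=p\bigl(xf'(x)\bigr),\qquad x>0.
\end{equation}
In terms of $u(x):=xf'(x)$ this reads $xu'=p(u)u$, so $u$ is an increasing bijection of $(0,\infty)$. Separating variables shows that every continuous $p:(0,\infty)\to[1,2]$ is the exponent of some $f$, unique up to a dilation of $x$. A constant exponent $p$ corresponds to the positive multiples of $x^p$.

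\begin{theorem}[Variable-exponent metric]\label{thm:main}
Suppose that $f$ has an operator monotone exponent $p:(0,\infty)\to[1,2]$. Then $D_f$ is a metric on $\pp_n$ for every $n$.

More generally, let $\tau$ be a faithful normal semifinite trace on a von Neumann algebra. With $\tau$ in place of $\tr$, $D_f$ is a metric on the set of positive $\tau$-measurable operators $A$ with $\tau f(A)<\infty$.
\end{theorem}

Both the form of \eqref{eq:exponent} and the range $[1,2]$ are forced, without any smoothness assumption.

\begin{theorem}[Converse]\label{thm:converse}
Let $f:[0,\infty)\to\mathbb R$ be continuous with $f(0)=0$, and suppose that $D_f$ is a metric on $\pp_2$. Then $f$ has an exponent $p:(0,\infty)\to[1,2]$, and $v\mapsto vp(v)$ is convex. In particular, $p$ is nondecreasing.
\end{theorem}

An exponent $p$ is operator monotone if and only if $vp(v)$ is operator convex \cite[Theorem~V.2.9]{Bhatia}. The two theorems therefore say that
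\[
 vp(v)\text{ operator convex}
 \ \Longrightarrow\ D_f\text{ is a metric on every }\pp_n
 \ \Longrightarrow\ vp(v)\text{ convex}.
\]
This falls short of a full classification: we do not know whether convexity alone is sufficient (see Remark~\ref{rem:gap}). The two conditions do coincide on the following family, whose diagonal $a=b$ is the family of \cite{Sra,VO}.

\begin{corr}[Two exponents]\label{cor:ab}
Let $a,b>0$ and $n\ge2$. The expression
\[
 \tr(I+A^a)^{b/a}+\tr(I+B^a)^{b/a}-2\tr\bigl(I+|A^{1/2}B^{1/2}|^a\bigr)^{b/a}
\]
is the square of a metric on $\pp_n$ if and only if $1\le a\le b\le2$.
\end{corr}

\medskip\noindent\emph{\textbf{The comparison inequality.}}
For a variable exponent the $3\times3$ affinity matrix can be indefinite, even for scalars (Example~\ref{ex:lvd}). So Theorem~\ref{thm:main} cannot be reached through an analogue of the Lin--van den Driessche conjecture. We use the following inequality instead. Put
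\[
 h(y):=u(\sqrt y),\qquad k:=h^{-1}.
\]
For $A_1,\dots,A_m\succ0$ and positive weights $w_i$ with sum one, define $\Fc(X):=\sum_iw_iD_f(X,A_i)^2$ and, for $X\succ0$,
\begin{equation}\label{eq:T}
 \Tc(X):=X^{-1/2}\,k\Bigl(\sum_{i=1}^mw_i\,h\bigl(X^{1/2}A_iX^{1/2}\bigr)\Bigr)X^{-1/2}.
\end{equation}

\begin{theorem}[Comparison and variance inequalities]\label{thm:comparison}
Suppose that $f$ has an operator monotone exponent. Let $X,C\succ0$ and $T=\Tc(X)$. Then
\begin{gather}
 \Fc(C)+D_f(T,X)^2\le\Fc(X)+D_f(T,C)^2,\label{eq:comparison}\\
 \sum_{i<j}w_iw_jD_f(A_i,A_j)^2+D_f(T,X)^2\le\Fc(X).\label{eq:variance}
\end{gather}
\end{theorem}

In optimal transport, \eqref{eq:comparison} is called nonnegative cross-curvature of the cost $D_f^2$. L\'eger, Todeschi and Vialard \cite{LTV} established this property for $f(x)=x$. For constant exponents, \eqref{eq:comparison} follows from Carlen--Lieb convexity \cite{CL}, as in \cite[Lemma~2.2]{VO}, or from the partition inequality of \cite{Sra}. For variable exponents we reduce it to a concavity property of the secant iteration for $k$, which we derive from a univalence lemma. We borrow three techniques: Epstein's method for trace concavity \cite{Epstein}, the local-to-global argument of Kim and McCann \cite[Theorem~2.10]{KMcC}, and the passage from \eqref{eq:comparison} to \eqref{eq:variance} in \cite[Lemma~2.27]{LTV}.

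\subsection{Barycenters}
A \emph{barycenter} is a minimizer of $\Fc$ on $\pp_n$. For powers, $\Tc$ is the iteration studied in \cite{Sra}, where it is shown to converge geometrically. The comparison inequality gives convergence for variable exponents, though we claim no rate. The linear case is covered by \cite{Sra}, so we omit it.

\begin{theorem}[Barycenters]\label{thm:bary}
Suppose that $f$ is not linear and has an operator monotone exponent, and let $A_1,\dots,A_m\in\pp_n$ be positive definite. There is exactly one barycenter. It is the unique positive definite solution of
\begin{equation}\label{eq:euler}
 Xf'(X)=\sum_{i=1}^mw_i\,h\bigl(X^{1/2}A_iX^{1/2}\bigr),
\end{equation}
and the iterates $X_{j+1}=\Tc(X_j)$ converge to it from every $X_0\succ0$.
\end{theorem}

\subsection{Notation and elementary facts}\label{sec:notation}
Until Section~\ref{sec:semifinite}, we work in a von Neumann algebra $\Nc$ with a faithful normal \emph{finite} trace $\tau$, and $X\succ0$ means that $X$ is positive and invertible. A reader interested in matrices may take $\tau=\tr$. We write $\chi[a,b]$ for the divided difference of a function $\chi$, and we drop the subscript $f$ when it is fixed.

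Put $F(y):=f(\sqrt y)$. Then
\begin{equation}\label{eq:F}
 F'(y)=\frac{h(y)}{2y},\qquad
 \Phi(A,B)=\tau F(A^{1/2}BA^{1/2})=\Phi(B,A).
\end{equation}
The affinity is norm continuous on the positive cone, and $D(A,A)=0$.

Assume now that $p$ is operator monotone. The reciprocal of a positive operator monotone function is a Stieltjes function \cite[Theorems~7.3 and~12.17]{SSV}. That is,
$2/p(v)=\alpha+\int_{[0,\infty)}(v+\lambda)^{-1}d\sigma(\lambda)$
for some $\alpha\ge0$ and some positive measure $\sigma$. The bounds $1\le2/p\le2$ give $\alpha\ge1$, $\sigma(\{0\})=0$, and $\alpha+\int\lambda^{-1}d\sigma\le2$. Differentiate $k(u(x))=x^2$, substitute $l=1/\lambda$, and place the mass $\alpha-1$ at $l=0$. This gives
\begin{equation}\label{eq:logk}
 \frac{vk'(v)}{k(v)}=\frac2{p(v)}=1+\int_{[0,\infty)}\frac{d\mu(l)}{1+lv},
\end{equation}
where $\mu$ is a positive measure of total mass at most one. Integrating, we find $c>0$ such that
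\begin{equation}\label{eq:omega}
 \frac1{k(v)}=\frac cv\,\omega\Bigl(\frac1v\Bigr),\qquad
 \omega(z):=\exp\int\log\frac{z+l}{1+l}\,d\mu(l).
\end{equation}
Thus $k$ extends holomorphically, without zeros, to $\mathbb C\setminus(-\infty,0]$. Since $k'>0$ on $(0,\infty)$, the functions $h$, $F$ and $f$ are real analytic there.

\section{Concavity of the secant function}\label{sec:secant}

In this section and the next, $p$ is operator monotone. The Hessian of $\Phi$ will be expressed through
\begin{equation}\label{eq:M}
 M(v_1,v_2):=v_1-\frac{k(v_1)}{k[v_1,v_2]}
 =\frac{v_2k(v_1)-v_1k(v_2)}{k(v_1)-k(v_2)},
\end{equation}
the point where a secant of $k$ meets the horizontal axis. Call an open half-plane $\Pi\subset\mathbb C$ \emph{admissible} if $0\in\partial\Pi$ and $1\in\Pi$. Such a half-plane is a convex cone disjoint from $(-\infty,0]$.

\begin{lemma}[Half-plane property]\label{lem:halfplane}
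If $\Pi$ is admissible, then $M$ is holomorphic on $\Pi\times\Pi$ and takes its values there in the closure of $\Pi$.
\end{lemma}

\begin{proof}
The half-plane $\Pi':=\{1/v:v\in\Pi\}$ is admissible too. We claim that
\begin{equation}\label{eq:univalent}
 z\longmapsto(z-r)\,\omega(z)\quad\text{is injective on $\Pi'$ for every }r\in\mathbb C\setminus\Pi'.
\end{equation}
For $z\in\Pi'$, the points $z-r$ and $z+l$ lie in $\Pi'$. So the function in \eqref{eq:univalent} is $e^L$, where, with principal logarithms,
\[
 L(z)=\log(z-r)+\int\log\frac{z+l}{1+l}\,d\mu(l),\qquad
 L'(z)=\frac1{z-r}+\int\frac{d\mu(l)}{z+l}\in\Pi.
\]
The divided difference $L[z_1,z_2]$ is the average of $L'$ over a segment in $\Pi'$. It therefore lies in $\Pi$ and is nonzero. Hence $L$ is injective; this is the classical Noshiro--Warschawski argument. The arguments of two points of $\Pi'$ differ by less than $\pi$, and $\mu$ has mass at most one, so $|\imag L(z_1)-\imag L(z_2)|<2\pi$. Thus $e^L$ is injective as well.

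With $r=0$, \eqref{eq:univalent} and \eqref{eq:omega} show that $k$ is injective on $\Pi$. So $k[v_1,v_2]$ has no zero in $\Pi\times\Pi$, including on the diagonal, and $M$ is holomorphic there.

Suppose that $v_1\ne v_2$ lie in $\Pi$ and that $\zeta:=M(v_1,v_2)$ is outside the closure of $\Pi$. By \eqref{eq:M}, the function
\[
 \frac{v-\zeta}{k(v)}=-c\,\zeta\Bigl(\frac1v-\frac1\zeta\Bigr)\omega\Bigl(\frac1v\Bigr)
\]
has the same value at $v_1$ and $v_2$. This contradicts \eqref{eq:univalent} with $r=1/\zeta$. The case $v_1=v_2$ follows by continuity.
\end{proof}

For $P\succ0$ and $H=H^*$ in $\Nc$, let $\nu_{P,H}$ be the joint spectral measure of left and right multiplication by $P$ on $L^2(\Nc,\tau)$, taken at the vector $H$. It is the positive measure with
$\int\chi_1(v_1)\chi_2(v_2)\,d\nu_{P,H}=\tau(\chi_1(P)H\chi_2(P)H)$. Define
\[
 Q_H(P):=\int M\,d\nu_{P,H}.
\]
For a matrix $P=\diag(\lambda_1,\dots,\lambda_n)$, this is $\sum_{i,j}M(\lambda_i,\lambda_j)|H_{ij}|^2$.

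\begin{prop}[Concavity]\label{prop:concave}
For every $H=H^*$, the function $Q_H$ is nonnegative and concave on $\{P\succ0\}$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:halfplane}, for the right half-plane, gives $M\ge0$ on $(0,\infty)^2$. So $Q_H\ge0$.

For concavity we follow Epstein's method. Consider the open set of $Z\in\Nc$ whose spectrum lies in some admissible half-plane $\Pi$. On this set, $Q_H$ extends holomorphically by
\begin{equation}\label{eq:cauchy}
 Q_H(Z)=\frac1{(2\pi i)^2}\oint\!\!\oint M(v_1,v_2)\,
 \tau\bigl((v_1-Z)^{-1}H(v_2-Z)^{-1}H\bigr)\,dv_1\,dv_2,
\end{equation}
with contours in $\Pi$ surrounding the spectrum. The value does not depend on the choice of $\Pi$.

Fix $P\succ0$ and $Y=Y^*$, and let $\imag z>0$. The element $S:=zP+Y$ has imaginary part $(\imag z)P\succ0$. Hence its Cayley transform $W:=(S-i)(S+i)^{-1}$ satisfies $\|W\|<1$. The map
\[
 \gamma(\zeta):=\frac iz\cdot\frac{1+\zeta}{1-\zeta}
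\]
sends the unit disc onto the admissible half-plane $\Pi_z:=\{v:\imag(zv)>0\}$, and $\gamma(W)=P+Y/z$. Therefore
\[
 \phi(z):=z\,Q_H(P+Y/z)
\]
is holomorphic on the upper half-plane.

We next show that $\imag\phi\ge0$. Choose $\rho$ with $\|W\|<\rho<1$, and let $\ell$ be normalized arc length on the circle $|\zeta|=\rho$. On this circle the Poisson kernel
$K_\zeta:=\real[(\zeta+W)(\zeta-W)^{-1}]$ is positive. Expanding it in a power series gives $\chi(W)=\int\chi(\zeta)K_\zeta\,d\ell(\zeta)$ for every $\chi$ holomorphic near $\{|\zeta|\le\rho\}$. In \eqref{eq:cauchy}, take contours in $\Pi_z$ that surround $\gamma(\{|\zeta|\le\rho\})$, and apply this formula to $\chi=(v_j-\gamma)^{-1}$. Cauchy's formula then yields
\[
 \phi(z)=\iint zM\bigl(\gamma(\zeta_1),\gamma(\zeta_2)\bigr)\,
 \tau(K_{\zeta_1}HK_{\zeta_2}H)\,d\ell(\zeta_1)\,d\ell(\zeta_2).
\]
The trace in the integrand is nonnegative, and $\imag(zM)\ge0$ by Lemma~\ref{lem:halfplane}. So $\imag\phi(z)\ge0$.

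For small complex $t$, write $Q_H(P+tY)=q_0+q_1t+q_2t^2+\cdots$, where the $q_j$ are real. The function $\imag(\phi(z)-q_0z)$ is harmonic on the upper half-plane and tends to zero at infinity. It is at least $-q_0\imag z$, so its lower limit at each real point is nonnegative. By the minimum principle it is nonnegative everywhere. At $z=iy$ with $y\to\infty$ it equals $-q_2/y+O(y^{-2})$. Thus $q_2\le0$ for all $P$ and $Y$, which is the required concavity.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first turn Proposition~\ref{prop:concave} into the comparison inequality. The metric axioms then follow, first for finite traces and then by truncation.

\subsection{The comparison inequality}
For $X\succ0$, the map
\[
 \Theta_X(A):=h(X^{1/2}AX^{1/2})
\]
is a real analytic bijection of $\{A\succ0\}$ onto itself. Its inverse is $P\mapsto X^{-1/2}k(P)X^{-1/2}$. The affinity is also real analytic on pairs of positive invertible elements.

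\begin{lemma}[Two derivatives of the affinity]\label{lem:derivatives}
Let $A,X\succ0$ and $H=H^*$, and put $X_t=X^{1/2}(1+tH)X^{1/2}$. At $t=0$,
\[
 \frac d{dt}\Phi(A,X_t)=\frac12\tau\bigl(\Theta_X(A)H\bigr),\qquad
 \frac{d^2}{dt^2}\Phi(A,X_t)=-\frac12Q_H\bigl(\Theta_X(A)\bigr).
\]
In particular, $\Phi(A,\cdot)$ is concave.
\end{lemma}

\begin{proof}
Let $N=X^{1/2}AX^{1/2}$. Then $A^{1/2}X^{1/2}=UN^{1/2}$ with $U$ unitary, so
\[
 \Phi(A,X_t)=\tau F\bigl(N+tN^{1/2}HN^{1/2}\bigr).
\]
By the Daleckii--Krein formulas, the first two derivatives at zero are $\tau(NF'(N)H)$ and $\int ab\,F'[a,b]\,d\nu_{N,H}(a,b)$. By \eqref{eq:F} and \eqref{eq:M}, we have $NF'(N)=\frac12h(N)$ and
\[
 ab\,F'[a,b]=\frac{b\,h(a)-a\,h(b)}{2(a-b)}=-\frac12M\bigl(h(a),h(b)\bigr).
\]
This proves both formulas. Concavity follows from $Q_H\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:comparison}}]
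Call a curve $A_s\succ0$ an \emph{$X$-segment} if $\Theta_X(A_s)$ is affine in $s$. The range of $\Theta_X$ is convex, so any two positive invertible elements are joined by an $X$-segment.

Let $A_s$ be an $X$-segment, and let $C_t\succ0$ be any smooth curve with $C_{t_0}=X$. Write its velocity and acceleration at $t_0$ as $X^{1/2}HX^{1/2}$ and $X^{1/2}\widetilde HX^{1/2}$. Lemma~\ref{lem:derivatives} and Proposition~\ref{prop:concave} show that
\begin{align}
 \partial_t\Phi(A_s,C_t)\big|_{t_0}&=\tfrac12\tau(\Theta_X(A_s)H)
 &&\text{is affine in }s,\label{eq:affine}\\
 \partial_t^2\Phi(A_s,C_t)\big|_{t_0}&=\tfrac12\tau(\Theta_X(A_s)\widetilde H)-\tfrac12Q_H(\Theta_X(A_s))
 &&\text{is convex in }s.\label{eq:convex}
\end{align}

We now use the argument of Kim and McCann. Fix $s_0$, let $C_t$ be the $A_{s_0}$-segment from $C_0=X$ to $C_1=C$, and put
\[
 \varphi(t):=\partial_s^2\Phi(A_s,C_t)\big|_{s=s_0}.
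\]
Since $\Phi$ is symmetric, \eqref{eq:convex} applies with the two curves exchanged, and shows that $\varphi$ is convex. By \eqref{eq:affine} at $t_0=0$, we have $\varphi'(0)=0$. Hence $\varphi(1)\ge\varphi(0)$. The segment $A_s$ and the point $s_0$ were arbitrary, so $\Phi(A,C)-\Phi(A,X)$ is a convex function of $\Theta_X(A)$.

By \eqref{eq:T}, $\Theta_X(T)=\sum_iw_i\Theta_X(A_i)$. Jensen's inequality therefore gives
\[
 \Phi(T,C)-\Phi(T,X)\le\sum_iw_i\bigl(\Phi(A_i,C)-\Phi(A_i,X)\bigr).
\]
This is \eqref{eq:comparison}, because
\[
 2\Phi(A,C)-2\Phi(A,X)=D(A,X)^2-D(A,C)^2+\tau f(C)-\tau f(X).
\]

Finally, average \eqref{eq:comparison} over $C=A_j$ with weights $w_j$, and also apply it with $C=T$:
\begin{align}
 2\sum_{i<j}w_iw_jD(A_i,A_j)^2+D(T,X)^2&\le\Fc(X)+\Fc(T),\notag\\
 \Fc(T)+D(T,X)^2&\le\Fc(X).\label{eq:decrease}
\end{align}
Adding these two inequalities gives \eqref{eq:variance}.
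\end{proof}

\subsection{The triangle inequality}
So far the sign of $D^2$ has not been used. By \eqref{eq:exponent}, $f''\ge0$. Thus $f'$ is positive and nondecreasing, and it extends continuously to $[0,\infty)$. Put
\[
 \beta(a,b):=f(b)-f(a)-f'(a)(b-a)=\int_a^b\bigl(f'(t)-f'(a)\bigr)dt\ \ge0.
\]

\begin{lemma}[Lower bound]\label{lem:lower}
For all $A,B\succeq0$ in $\Nc$ and all $0\le a<b$,
\[
 D(A,B)^2\ge\beta(a,b)\,\tau\bigl(1_{[0,a]}(A)\,1_{[b,\infty)}(B)\bigr)\ge0.
\]
\end{lemma}

\begin{proof}
Let $A,B\succ0$. The concave function $\Phi(A,\cdot)$ lies below its tangent at $A$. Since $\Theta_A(A)=Af'(A)$, Lemma~\ref{lem:derivatives} gives
$\Phi(A,B)\le\tau f(A)+\frac12\tau(f'(A)(B-A))$. By continuity this holds for all $A,B\succeq0$. Consequently
\[
 D(A,B)^2\ge\tau\bigl(f(B)-f(A)-f'(A)(B-A)\bigr)=\int\beta\,d\pi,
\]
where $\pi$ is the positive measure with $\pi(E_1\times E_2)=\tau(1_{E_1}(A)1_{E_2}(B))$. The integrand is nonnegative, and it is at least $\beta(a,b)$ on $[0,a]\times[b,\infty)$.
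\end{proof}

Now let $A,B,C\succ0$. Apply \eqref{eq:variance} to the data $A,C$, with weights $w,1-w$ and with $X=B$. Dropping the nonnegative term $D(T,B)^2$ leaves
\[
 D(A,C)^2\le\frac{D(A,B)^2}{1-w}+\frac{D(B,C)^2}{w},\qquad0<w<1.
\]
The infimum of the right side over $w$ is $(D(A,B)+D(B,C))^2$. So
\begin{equation}\label{eq:triangle}
 D(A,C)\le D(A,B)+D(B,C),
\end{equation}
and continuity extends this to all $A,B,C\succeq0$ in $\Nc$.

\subsection{Semifinite traces and separation}\label{sec:semifinite}
We use three facts about the generalized singular values $s_t(Z)$ of $\tau$-measurable operators \cite[Lemma~2.5, Corollary~2.8, Lemma~3.4]{FK}. First, $s_t(e_1Ze_2)\le s_t(Z)$ for projections $e_1,e_2$. Second, $\tau f(|Z|)=\int_0^\infty f(s_t(Z))\,dt$. Third, $s_t(Z)\le\liminf_js_t(Z_j)$ whenever $Z_j\to Z$ in measure.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For $A\succeq0$ with $\tau f(A)<\infty$, put $A^{(j)}:=A\,1_{[1/j,j]}(A)$. This operator is bounded. Its support has finite trace, because $f$ is increasing and $f(1/j)>0$. Also $\tau f(A^{(j)})\uparrow\tau f(A)$.

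The product $(A^{(j)})^{1/2}(B^{(j)})^{1/2}$ equals $A^{1/2}B^{1/2}$ multiplied by a projection on each side, and it converges to $A^{1/2}B^{1/2}$ in measure. The three facts and Fatou's lemma give $\Phi(A^{(j)},B^{(j)})\to\Phi(A,B)$. Any three truncations lie in a common corner of finite trace, where Lemma~\ref{lem:lower} and \eqref{eq:triangle} apply. Letting $j\to\infty$, we see that $\Phi$ is finite, that $D^2\ge0$, and that $D$ is symmetric and satisfies the triangle inequality.

It remains to show that $D(A,B)=0$ implies $A=B$. If $f$ is linear, then $D$ is a multiple of the Bures distance, for which this is known \cite{Bures}, \cite[Theorem~1.3(i)]{VO}. Otherwise $f$ is strictly convex, since it is convex and real analytic. So $\beta(a,b)>0$ for $0\le a<b$. Because $1_{[0,a]}(A^{(j)})\succeq1_{[0,a]}(A)$, Lemma~\ref{lem:lower} gives, for $j\ge\max\{b,1/b\}$,
\[
 D(A^{(j)},B^{(j)})^2\ge\beta(a,b)\,\tau\bigl(1_{[0,a]}(A)\,1_{[b,j]}(B)\bigr).
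\]
The left side tends to zero, and the right side is nondecreasing in $j$. Hence $1_{[0,a]}(A)$ and $1_{[b,\infty)}(B)$ are orthogonal. Letting $b\downarrow a$ gives $1_{(a,\infty)}(B)\preceq1_{(a,\infty)}(A)$ for every $a\ge0$. By symmetry these projections are equal, so $A=B$.
\end{proof}

\section{The converse}\label{sec:converse}

Every three-point metric space embeds in the Euclidean plane. So if $D_f$ is a metric on $\pp_2$, then for all $A_1,A_2,A_3\in\pp_2$ and all real $c_i$ with $c_1+c_2+c_3=0$,
\begin{equation}\label{eq:three}
 \sum_{i,j}c_ic_j\Phi_f(A_i,A_j)=-\frac12\sum_{i,j}c_ic_jD_f(A_i,A_j)^2\ge0.
\end{equation}
This condition is linear in $f$, so it survives smoothing. We treat smooth functions first. Step (i) below is the scalar condition of \cite{CCR}; the bounds on the exponent need noncommuting matrices.

\begin{lemma}[Smooth case]\label{lem:smooth}
Let $f$ be continuous with $f(0)=0$, and assume \eqref{eq:three}. Suppose that $g(s):=f(e^s)$ is smooth and that $\psi:=g''>0$. Then $\log\psi$ is convex with slope in $[0,2]$, and $g'\le\psi\le2g'$.
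\end{lemma}

\begin{proof}
The convex function $g$ tends to zero at $-\infty$. So $g'(s)=\int_{-\infty}^s\psi$, and $\psi\to0$ along some sequence tending to $-\infty$.

\emph{(i) Scalar triples.} Apply \eqref{eq:three} to $e^{s-\delta}I$, $e^sI$, $e^{s+\delta}I$, with
$c=\xi\delta^{-1}(-1,0,1)+4\eta\delta^{-2}(1,-2,1)$. Letting $\delta\to0$ gives
\[
 \xi^2\psi(s)+2\xi\eta\,\psi'(s)+\eta^2\psi''(s)\ge0\qquad(\xi,\eta\in\mathbb R).
\]
Thus $\log\psi$ is convex. Since it is unbounded below near $-\infty$, it is nondecreasing, and $\psi(-\infty)=0$.

\emph{(ii) Noncommuting triples.} Fix $s_\pm=\alpha\pm m$ with $m>0$, and fix real numbers $y_\pm$. For $0<\delta<m$, put
\[
 a=\cosh(m+\delta),\qquad b=\sinh(m-\delta),\qquad t=(a^2-b^2-1)^{1/2},
\]
and define the positive definite matrices
\[
 A_1=e^\alpha\begin{pmatrix}a+b&t\\t&a-b\end{pmatrix},\quad
 A_2=e^\alpha\begin{pmatrix}a+b&-t\\-t&a-b\end{pmatrix},\quad
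 A_3=\begin{pmatrix}e^{s_++\delta y_+}&0\\0&e^{s_-+\delta y_-}\end{pmatrix}.
\]
We read off eigenvalues from traces and determinants. Those of $A_1$ and $A_2$ are $e^{\alpha\pm(m+\delta)}$. Those of $|A_1^{1/2}A_2^{1/2}|$ are $e^{\alpha\pm(m-\delta)}$. For $i=1,2$, those of $|A_i^{1/2}A_3^{1/2}|$ are $\exp(\alpha+\delta(y_++y_-)/4\pm\kappa)$, where, with $y=(y_+-y_-)/2$,
\begin{align*}
 \cosh2\kappa&=a\cosh(m+\delta y)+b\sinh(m+\delta y)\\
 &=\cosh\delta\,\cosh(2m+\delta y)-\sinh\delta\,\sinh(\delta y).
\end{align*}
The logarithms of the last two eigenvalues are therefore
\[
 r_\pm=s_\pm+\frac{\delta y_\pm}2\pm\delta^2\,\frac{\cosh2m-2y}{4\sinh2m}+O(\delta^3).
\]
With $c=(\frac12,\frac12,-1)$, inequality \eqref{eq:three} becomes
\[
 \sum_\pm\Bigl(\tfrac12g(s_\pm+\delta)+\tfrac12g(s_\pm-\delta)+g(s_\pm+\delta y_\pm)-2g(r_\pm)\Bigr)\ge0.
\]
Write $\psi_\pm=\psi(s_\pm)$ and $J=(g'(s_+)-g'(s_-))/\sinh2m>0$. Divide by $\delta^2$ and let $\delta\to0$:
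\[
 \sum_\pm\psi_\pm\Bigl(\frac12+\frac{y_\pm^2}4\Bigr)-\frac J2\bigl(\cosh2m-y_++y_-\bigr)\ge0.
\]
The choice $y_\pm=\mp J/\psi_\pm$ gives
\begin{equation}\label{eq:two-by-two}
 J\cosh2m+\frac{J^2}2\Bigl(\frac1{\psi_+}+\frac1{\psi_-}\Bigr)\le\psi_++\psi_-.
\end{equation}

\emph{(iii) The two bounds.} Keeping only the first term on the left of \eqref{eq:two-by-two} gives $g'(s_+)-g'(s_-)\le\psi_++\psi_-$. Letting $s_-\to-\infty$ yields $g'\le\psi$.

Keeping only the second term gives $J^2\le2\psi_+\psi_-$. Take $s_-=0$ and $s_+=s>0$, and put $G(s)=g'(s)-g'(0)$. Then $G^2\le2\psi(0)G'\sinh^2s$, so $(-1/G)'\ge2e^{-2s}/\psi(0)$. Integrating over $[s,\infty)$ gives $G(s)\le\psi(0)e^{2s}$. If the convex function $\log\psi$ had slope greater than $2$ at some point, $G$ would grow faster than this. Hence $\psi'\le2\psi$, and integration from $-\infty$ gives $\psi\le2g'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
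Put $g(s)=f(e^s)$. Since $D_f(e^sI,e^tI)^2>0$ for $s\ne t$, the continuous function $g$ is strictly convex. As $g(-\infty)=0$, it is also strictly increasing.

Let $g_\varepsilon$ be the convolution of $g$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. The corresponding function $f_\varepsilon$ is an average of dilates of $f$. It satisfies \eqref{eq:three}, because $\Phi_{f(\lambda\,\cdot)}(A,B)=\Phi_f(\lambda A,\lambda B)$. Moreover $\psi_\varepsilon:=g_\varepsilon''>0$, because the measure $g''$ charges every open interval. So Lemma~\ref{lem:smooth} applies to $f_\varepsilon$.

As $\varepsilon\to0$, the numbers $g_\varepsilon'(0)$ stay in a compact subset of $(0,\infty)$. By the lemma, so do the numbers $\psi_\varepsilon(0)$, and the functions $\log\psi_\varepsilon$ are $2$-Lipschitz. A subsequence of $\psi_\varepsilon$ therefore converges locally uniformly to a positive log-convex function $\psi$. It follows that $g\in C^2$, that $g''=\psi$, and that $g'\le\psi\le2g'$.

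Now $u(e^s)=g'(s)$ and $e^su'(e^s)=\psi(s)$. So $f$ has the exponent $p(v)=V(v)/v\in[1,2]$, where $V:=\psi\circ(g')^{-1}$. The right derivative of $V$ at $g'(s)$ equals the right derivative of $\log\psi$ at $s$, which is nondecreasing. Hence $V$ is convex. Since $V(0+)=0$, the quotient $V(v)/v$ is nondecreasing.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:ab}}]
The expression is $D_f^2$ for $f(x)=(1+x^a)^{b/a}-1$. With $y=x^a$,
\begin{equation}\label{eq:ab}
 u=b\,y(1+y)^{b/a-1},\qquad \frac{xu'}u=a+(b-a)\frac y{1+y}.
\end{equation}
If $D_f$ is a metric on $\pp_n$, then it is one on $\pp_2$, by padding with zeros. By Theorem~\ref{thm:converse}, $xu'/u$ is nondecreasing with values in $[1,2]$. This forces $1\le a\le b\le2$.

Conversely, assume $1\le a\le b\le2$. Since $y/(1+y)$ is operator monotone, it suffices by \eqref{eq:ab} and Theorem~\ref{thm:main} to show that $y$ is an operator monotone function of $u$. Put $\theta=1-a/b\in[0,\frac12]$. The first relation in \eqref{eq:ab} is equivalent to
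\[
 y=\Bigl(\frac ub\Bigr)^{1-\theta}\Bigl(\frac y{1+y}\Bigr)^{\theta}.
\]
In the variable $\log y$, the right side is a contraction with constant at most $\theta$. Its iterates, started at the constant function $1$, thus converge pointwise to $y(u)$. Positive operator monotone functions are closed under composition, weighted geometric means, and positive pointwise limits. So each iterate is operator monotone in $u$, and so is $y(u)$.
\end{proof}

For $a<b<2a$, the function in Corollary~\ref{cor:ab} is not a mixture of the powers $x^p$, $1\le p\le2$. Indeed, such a mixture is an entire function of $s=\log x$, whereas $(1+e^{as})^{b/a}$ has branch points.

\begin{example}[A metric without $3\times3$ positivity]\label{ex:lvd}
Let $f'(x)=x+\sqrt{1+x^2}$. Then $xf''/f'=x/\sqrt{1+x^2}=u/(1+u)$. So $f$ has the operator monotone exponent $p(v)=1+v/(1+v)$, and $D_f$ is a metric.

As $x\to\infty$, we have $f(x)=x^2+\frac12\log x+c_0+O(x^{-2})$ for a constant $c_0$. Take the scalars $x_j=Re^j$, $j=1,2,3$, and choose $c_1,c_2,c_3$ so that
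\[
 \sum_jc_jx_j=0,\qquad\sum_jc_j=1,\qquad\sum_jc_j\log x_j=-\log R.
\]
Then $c_j=O(\log R)$, and $\sum_{i,j}c_ic_jf(\sqrt{x_ix_j})=-\frac12\log R+O(1)$ as $R\to\infty$. Hence $[\Phi_f(x_i,x_j)]_{i,j=1}^3$ is indefinite for large $R$. Adding a fixed constant to $f$ does not change this.
\end{example}

\begin{rmk}[The remaining gap]\label{rem:gap}
Convexity of $vp(v)$ is not enough for the comparison inequality. Suppose that $p$ is a smooth exponent and that \eqref{eq:comparison} holds for matrices of all sizes. With $X=I$, it says that $\Phi(k(P),C)-\Phi(k(P),I)$ is convex in $P$. Add the cases $C=I\pm tH$, divide by $t^2$, and let $t\to0$. By the computation in Lemma~\ref{lem:derivatives}, $Q_H$ is concave. Taking $P=P_1\oplus1$ and $H$ off-diagonal shows that $M(\cdot,1)$ is operator concave, hence real analytic. Then $k(v)=k(1)(v-M(v,1))/(1-M(v,1))$ is real analytic, and so is $p$. Thus \eqref{eq:comparison} fails for every smooth exponent that is not analytic. Deciding whether the condition of Theorem~\ref{thm:converse} is sufficient will need a different argument.
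\end{rmk}

\section{Barycenters}\label{sec:bary}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bary}}]
The function $f$ is strictly convex, so $X\mapsto\tr f(X)$ is strictly convex on $\pp_n$. Each $\Phi(A_i,\cdot)$ is concave on $\pp_n$, by Lemma~\ref{lem:derivatives} and continuity. Hence $\Fc$ is strictly convex, and a stationary point $X\succ0$ is its unique minimizer.

By Lemma~\ref{lem:derivatives}, the derivative of $\Fc$ at $X\succ0$ in the direction $X^{1/2}HX^{1/2}$ is
\[
 \tr\Bigl[\Bigl(Xf'(X)-\sum_iw_i\Theta_X(A_i)\Bigr)H\Bigr].
\]
So $X$ is stationary exactly when \eqref{eq:euler} holds. Since $Xf'(X)=\Theta_X(X)$, this is the same as $\Tc(X)=X$. It remains to show that the iterates stay in a compact set of positive definite matrices, and that their limit points are fixed by $\Tc$.

By \eqref{eq:decrease}, $\Fc(X_j)\le\Fc(X_0)$ and $\sum_jD(X_j,X_{j+1})^2<\infty$. The iterates are bounded, because $f(x)\to\infty$ and
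\[
 (\tr f(X_j))^{1/2}=D(X_j,0)\le D(X_j,A_1)+D(A_1,0)\le\bigl(\Fc(X_0)/w_1\bigr)^{1/2}+D(A_1,0).
\]
By \eqref{eq:logk}, $(\log k)'(v)=2/(vp(v))$ is decreasing, so $P\mapsto\tr\log k(P)$ is concave. For every $X\succ0$ we therefore have
\[
 \log\det\Tc(X)=\tr\log k\Bigl(\sum_iw_i\Theta_X(A_i)\Bigr)-\log\det X\ \ge\ \sum_iw_i\log\det A_i.
\]
These two bounds confine the iterates to a compact set of positive definite matrices. By continuity, each limit point $X$ satisfies $D(X,\Tc(X))=0$, so $\Tc(X)=X$ by Theorem~\ref{thm:main}. Every limit point is thus the unique minimizer of $\Fc$, and the whole sequence converges to it.
\end{proof}

\section*{AI usage}
The results and the text of this paper were produced by an AI system.

\end{document}
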